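# Can Any Convex Regularizer Beat the ℓ₁ Norm in Affine Subspace Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive methods cluster a union of subspaces by writing each data point in terms of the others. They differ in the regularizer and the constraints placed on the coefficients. For random affine subspaces, You, Li, Robinson and Vidal showed that a broad class of such methods is correct, with or without the affine constraint, once the ambient dimension $D$ makes the subspaces independent. This paper determines what happens in lower dimension.

For $n$ random affine subspaces of large dimension $d$, each carrying $\rho d$ random points, we find an explicit threshold $\delta^*(n,\rho)$ for $D/d$. Above it, $\ell_1$ minimization without the affine constraint is subspace-preserving at every point. Below it, no convex permutation-invariant regularizer or constraint that treats the columns separately succeeds at even one point. Sparse subspace clustering is therefore exactly optimal in this class.

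The barrier can be crossed by coupling the columns. We give a semidefinite regularizer that succeeds in dimension $D=(1+\varepsilon)d$ with $\rho=O(n/\varepsilon^2)$, whereas every column-wise regularizer needs $\rho$ exponential in $1/\varepsilon$.

## 1. Introduction

Many data sets in computer vision consist of several groups, each lying near a low-dimensional linear or affine subspace. *Subspace clustering* is the task of finding these groups. A leading approach [7] arranges the data as $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ and solves
$$\min_C f(C)\quad\text{s.t.}\quad X=XC. \tag{1}$$
For affine subspaces, one may instead solve
$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\ \ \mathbf 1^\top C=\mathbf 1^\top. \tag{2}$$
Other constraints are included by letting $f$ take the value $+\infty$. The goal is a *subspace-preserving* solution, in which $C_{ij}\ne0$ only when $x_i$ and $x_j$ belong to the same group.

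Sparse subspace clustering (SSC) takes $f(C)=\sum_{i,j}|C_{ij}|$ and requires a zero diagonal. Its version (2) is called A-SSC. Alternatives include least squares regression (LSR) [14], the elastic net [21] and sign constraints.

**Dependent subspaces.** You, Li, Robinson and Vidal [22] asked whether (2) is better than (1). For $n$ random affine subspaces of dimension $d$, they proved that (2) is subspace-preserving if $D\ge n(d+1)-1$, and that (1) is if $D\ge n(d+1)$. Their result covers every $f$ satisfying the enforced block diagonal (EBD) conditions of [14].

When $D\ge n(d+1)$, however, $\mathbf 1^\top$ lies in the row space of $X$, so (1) and (2) have the same feasible set. The methods can only be told apart in lower dimension. There, the experiments of [22] show LSR losing the subspace-preserving property at once, while SSC and A-SSC retain it much longer. This leaves a first question:

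> *In exactly which dimensions are SSC and A-SSC subspace-preserving?*

**Is there a better regularizer?** The affine constraint is one of infinitely many convex modifications of SSC. Sufficient conditions for individual methods cannot tell us whether any modification is an improvement. The general form of the question in [22] is:

> *Can any convex regularizer or constraint be subspace-preserving in a dimension where SSC is not?*

**Contributions.** We answer both questions for the sampling model used in the experiments of [22], in the limit where $d\to\infty$ and each group has about $\rho d$ points.

- SSC and A-SSC have the same sharp threshold $D/d=\delta^*(n,\rho)$, given by the scalar equation (4).
- Below this threshold, every convex permutation-invariant regularizer that acts column by column fails at every point (Theorem 1). It need not be separable over entries, smooth, finite or sign-symmetric. For $\rho\ge2$, SSC is also optimal in the standard random model of linear subspaces [18].
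- A convex EBD regularizer that couples the columns succeeds in the same dimension with exponentially fewer points (Theorem 2 and Proposition 1).

Thus, within convex permutation-invariant self-expression, improving on the threshold of SSC is possible, but only by coupling the columns.

## 2. Background

### 2.1 The random model

Fix $n\ge2$, $\rho>1$ and $\delta\in(1,n)$. Throughout, $d\to\infty$ with $m/d\to\rho$ and $D/d\to\delta$.

**Definition 1 (Random affine model).** The $N=nm$ indices are split into groups $\mathcal I_1,\dots,\mathcal I_n$ of size $m$, and
$$x_i=w_\ell+U_\ell y_i\qquad(i\in\mathcal I_\ell).$$
Here $U_\ell\in\mathbb R^{D\times d}$ is a uniformly random orthonormal frame, $w_\ell\in\mathbb R^D$ and $y_i\in\mathbb R^d$ are uniformly random unit vectors, and all of these are independent. The *linear model* is the same with $w_\ell=0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. A random quantity is $o(1)$ if, for each $\varepsilon>0$, its norm is at most $\varepsilon$ w.o.p. Unmarked norms are Euclidean or operator norms.

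### 2.2 Column-wise regularizers

If $f$ is a sum of functions of the individual columns, then (1) splits into the problems
$$\min_{c\in\mathbb R^N} f_j(c)\quad\text{s.t.}\quad Xc=x_j. \tag{3}$$

**Definition 2 (Column-wise regularizer).** A *column-wise regularizer* for the index $j$ is a function $f_j:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ that has closed convex sublevel sets and is invariant under permutations of the coordinates other than $j$. It may depend on $n,m,d,D$, but not on the data.

The class contains SSC, LSR, the elastic net, all $\ell_p$ norms with $p\ge1$, and sorted $\ell_1$ norms. It is closed under adding the affine constraint, nonnegativity, or any other closed convex constraint with the same symmetry.

**Definition 3 (Success).** We say that $f_j$ *succeeds at* $x_j$ if (3) has a solution of finite value, and every solution $c$ is supported on the group of $j$ and has $c_j\ne1$.

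The last condition excludes the uninformative representation of $x_j$ by itself.

### 2.3 The threshold

Let $Z$ be standard normal, with density $\varphi$ and tail $Q(t)=\mathbb P(Z>t)$. For $r>1$, define $z(r)$ by $2Q(z(r))=1/r$, and put
$$\Psi(r)=\max_{s\ge0}\big[s^2-r\,\mathbb E(s|Z|-1)_+^2\big]=\frac{2r\,\varphi(z(r))}{z(r)}-1.$$
The bracket has derivative $2s(1-r\,\mathbb P(s|Z|>1))$, so its maximum is at $s=1/z(r)$. The function $\Psi$ is continuous and decreases to $0$. Write
$$z=z(\rho),\qquad \theta=\frac{\delta-1}{n-1},\qquad \beta=\frac{n-\delta}{1+(n-2)\delta}.$$

**Definition 4.** The threshold $\delta^*=\delta^*(n,\rho)$ is the solution $\delta\in(1,n)$ of
$$z^2\,\Psi(\rho/\theta)=\beta. \tag{4}$$

As $\delta$ runs from $1$ to $n$, the left side increases from $0$ and the right side decreases from $1$ to $0$. Hence the solution exists and is unique.

## 3. Affine Subspace Clustering with Column-wise Regularizers

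We derive a condition that every successful regularizer must satisfy, and then determine when it can hold. Fix $j$ and relabel the groups so that $j\in\mathcal I_1$. Let $Y$ have columns $y_i$, $i\in\mathcal I_1\setminus\{j\}$. All proofs are in Appendix A.

### 3.1 A geometric condition for success

Success requires a linear functional that orders the data in the same way as the coefficients.

**Lemma 1.** Suppose that $x_j\neq0$ and that the points of some other group are affinely dependent. If $f_j$ succeeds at $x_j$ and $c$ is a solution, then there is $v\ne0$ such that

- (a) $\langle v,Xc'-x_j\rangle\le0$ whenever $f_j(c')\le f_j(c)$;
- (b) $(c_i-c_{i'})\langle v,x_i-x_{i'}\rangle\ge0$ for all $i,i'\ne j$.

Points of the other groups have coefficient zero. By (b), their values under $v$ lie between the values of the points with negative coefficients and those of the points with positive coefficients.

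This would be easier to arrange if the restriction of $v$ to the first subspace could be adapted to the other groups. The next lemma rules that out.

**Lemma 2.** Given $f_j$, there are two lines through the origin of $\mathbb R^d$, depending only on $(y_i)_{i\in\mathcal I_1}$, with the following property. Almost surely, if $f_j$ succeeds at $x_j$ and $v$ is as in Lemma 1, then $U_1^\top v$ lies on one of them.

### 3.2 The window left by the correct subspace

Call $(c,\nu)\in\mathbb R^{m-1}\times\mathbb R^d$ an *ordered pair* if

- $c\ne0$ and $Yc=\kappa y_j$ for some $\kappa\in\mathbb R$;
- $\|\nu\|=1$, and $u=\sqrt d\,Y^\top\nu$ satisfies $(c_i-c_{i'})(u_i-u_{i'})\ge0$ for all $i,i'$.

Its *window* is
$$I(c,\nu)=\Big[\max_{c_i<0}u_i,\ \min_{c_i>0}u_i\Big],$$
with an infinite endpoint if one sign is absent. The next lemma makes no reference to a regularizer, which is why it applies to all of them.

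**Lemma 3.** For each $\varepsilon>0$, w.o.p. every ordered pair satisfies:

- (a) $\mathbb P(Z\notin I(c,\nu))\ge1/\rho-\varepsilon$;
- (b) if $\mathbf 1^\top c=\kappa$, then $I(c,\nu)\subseteq[-z-\varepsilon,z+\varepsilon]$;
- (c) if $c$ has at most $d+1$ nonzero entries, then $\max_iu_i-\min_iu_i\ge2z-\varepsilon$.

For the $\ell_1$ norm with the affine constraint, the window is the whole range of $u$. So (b) and (c) say that $\ell_1$ has the widest window possible.

### 3.3 Fitting the other subspaces into the window

**Lemma 4.** Fix a deterministic unit vector $\nu\in\mathbb R^d$ and constants $\varepsilon,h>0$. The following hold w.o.p., uniformly in the choice of $\nu$.

- (a) Let $v$ be any vector with $U_1^\top v=t\nu$ for some $t\in\mathbb R$. For $k\ge2$, put $s_k=\|U_k^\top v\|$, and let $I_k$ be any closed interval containing $\sqrt d\,\langle U_k^\top v,y_i\rangle$ for all $i\in\mathcal I_k$. Then
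$$\sum_{k=2}^n\Big[(1+\varepsilon)s_k^2-\frac\rho\theta\,\mathbb E\operatorname{dist}^2(s_kZ,I_k)\Big]\ge(n-1)\beta t^2. \tag{5}$$
- (b) If $h^2\Psi(\rho/\theta)>\beta$, then some $v$ satisfies $U_1^\top v=\nu$, $\langle v,w_1\rangle=0$, and $|\langle v,x_i\rangle|\le h/\sqrt d$ for all $i\notin\mathcal I_1$.

Thus the narrowest window that can hold the other groups has half-width $\sqrt{\beta/\Psi(\rho/\theta)}$. Equation (4) sets this equal to $z$.

### 3.4 Main result and discussion

Combining the four lemmas gives our main result.

**Theorem 1.** Let the data follow the random affine model.

- (i) If $\delta>\delta^*(n,\rho)$, then w.o.p. SSC succeeds at every point, and A-SSC has exactly the same solutions.
- (ii) If $\delta<\delta^*(n,\rho)$, then for any column-wise regularizers $f_1,\dots,f_N$, w.o.p. there is no $j$ such that $f_j$ succeeds at $x_j$.

In the linear model, the statement about SSC in (i) holds, and (ii) holds whenever $\rho\ge2$.

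The guarantee of [22] corresponds to $\delta=n$, and the true threshold can be much smaller. For $\rho=5$, equation (4) gives $\delta^*\approx2.3$ at $n=5$ and $\delta^*\approx5$ at $n=100$. Since $\Psi(r)\sim1/(2\log r)$ as $r\to\infty$,
$$\delta^*(n,\rho)\sim\frac{2\log n}{z(\rho)^2}\qquad(n\to\infty).$$

Denser sampling lowers the threshold, but very slowly.

**Proposition 1.** If $0<\varepsilon\le\frac12$ and $\delta^*(n,\rho)\le1+\varepsilon$, then
$$\rho\ge\Big(\frac{n-1}{2\varepsilon}\Big)^{1/(2\varepsilon)}.$$

## 4. Affine Subspace Clustering with a Coupled Regularizer

A column-wise regularizer cannot express that the supports of all columns come from one partition. To express this, let
$$\mathcal M=\{M\in\mathbb R^{N\times N}: M\succeq0,\ M_{ij}\ge0,\ M_{ii}=1,\ M\mathbf 1=m\mathbf 1\}.$$
This is the usual semidefinite relaxation of partitions into groups of size $m$ [2]. Define
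$$f_\star(C)=\min_{M\in\mathcal M}\sum_{i,j}\frac{C_{ij}^2}{M_{ij}}, \tag{6}$$
where $0/0=0$ and $a/0=\infty$ for $a>0$.

The function $f_\star$ is convex, and it is finite because $\mathcal M$ contains a matrix with positive entries. It is invariant under simultaneous permutations of rows and columns, and it strictly decreases when a nonzero entry is set to zero. Hence it satisfies the EBD conditions. With $f=f_\star$, problems (1) and (2) are semidefinite programs of polynomial size.

**Theorem 2.** There is an absolute constant $K$ such that the following holds in the random affine model. If
$$\rho\ge Kn\Big(\frac{\delta}{\delta-1}\Big)^2,$$
then, with probability tending to one, (1) and (2) with $f=f_\star$ have the same unique solution $C^\circ$. It is block diagonal, and its $\ell$-th block is the orthogonal projector onto the row space of $[x_i]_{i\in\mathcal I_\ell}$.

In other words, the program returns what LSR would return if it were told the groups. At $\delta=1+\varepsilon$ with $\varepsilon\le\frac12$, a density $\rho=O(n/\varepsilon^2)$ suffices. By Theorem 1 and Proposition 1, every column-wise regularizer needs a density exponential in $1/\varepsilon$.

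## 5. Conclusion

For random affine subspaces of large dimension, we have located the exact threshold of SSC and shown that no column-wise regularizer or constraint lowers it. In particular, the affine constraint does not change the threshold even though the subspaces are dependent. Coupling the columns does lower it.

These results concern noiseless random data, a fixed number of equal groups, and exact subspace preservation under exact self-expression. The lower bound does not cover data-dependent weights or penalized residuals. It also does not exclude that spectral clustering repairs a representation that is not subspace-preserving.

# Appendices

Appendix A contains the proofs. Appendix B relates the results and methods to earlier work.

## A. Proofs

### A.1 Technical lemmas

We realize $Y_\ell=[y_i]_{i\in\mathcal I_\ell}$ by normalizing the columns of a standard Gaussian matrix $G_\ell$. Then $\|Y_\ell\|=O(1)$ w.o.p., and
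$$\|Y_\ell-G_\ell/\sqrt d\|=o(1). \tag{7}$$
We also use the standard fact that linear and quadratic forms of bounded norm are within $o(1)$ of their means, when evaluated at an independent uniform unit vector or normalized Gaussian vector.

**Lemma 5 (Gaussian comparison [9, 19, 1]).** For $k\le q$, let $G_k\in\mathbb R^{a\times b}$, $g_k\in\mathbb R^a$ and $g_k'\in\mathbb R^b$ be independent and standard Gaussian. Let $\mathcal W\subset(\mathbb R^a)^q$ be compact and let $T_k\subset\mathbb R^b$ be closed, all nonempty. Put
$$\Delta=\min_{\omega\in\mathcal W}\sum_k\operatorname{dist}(G_k^\top\omega_k,T_k),\qquad
\Delta'=\min_{\omega\in\mathcal W}\sum_k\big(\operatorname{dist}(\|\omega_k\|g_k',T_k)-\langle g_k,\omega_k\rangle\big)_+.$$
Then $\mathbb P(\Delta<t)\le2^q\,\mathbb P(\Delta'<t)$ for all $t$. If all the sets are convex and compact, then also $\mathbb P(\Delta>0)\le2^q\,\mathbb P(\Delta'>0)$.

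This is the Gaussian min-max theorem for several independent matrices, applied to $\operatorname{dist}(x,T)=\min_{p\in T}\max_{\|\eta\|\le1}\langle\eta,x-p\rangle$. The first inequality is Gordon's and needs no convexity. Unbounded $T_k$ are handled by truncation.

Next, put $P_\ell=U_\ell U_\ell^\top$ and $Bv=(U_2^\top v,\dots,U_n^\top v)$. Let $\Pi$ be the orthogonal projector onto $B(\ker U_1^\top)$, and let $E_k$ project onto the block indexed by $k$.

**Lemma 6.** For each $k\ge2$,
$$d^{-1}\operatorname{tr}(E_k\Pi)=\theta+o(1),\qquad d^{-1}\|E_k(I-\Pi)BU_1\|_F^2=\beta+o(1).$$

*Proof.* We use two known facts.

- The $P_\ell$ are asymptotically free projections of normalized trace $\alpha=1/\delta$ [5]. By concentration on the orthogonal group, normalized traces of polynomials in them are within $o(1)$ of their free limits.
- If $a,b$ are free and self-adjoint and $\operatorname{Im}\zeta>0$, the conditional expectation of $(a+b-\zeta)^{-1}$ onto the algebra of $a$ equals $(a-\zeta')^{-1}$ for a scalar $\zeta'$ [3]. For $a,b\ge0$, this extends by continuity to real $\zeta<0$.

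Let $V$ be an orthonormal basis of $\ker U_1^\top$. For $\gamma>0$, set
$$P=B^\top B=\sum_{k\ge2}P_k,\quad R=V^\top PV,\quad H=B(I-P_1)B^\top,\quad \Pi_\gamma=H(H+\gamma)^{-1}.$$
Since $H$ and $R$ have the same nonzero eigenvalues,
$$\max\big(\|\Pi-\Pi_\gamma\|_F^2,\ \dim\ker R\big)\le\gamma\operatorname{tr}(R+\gamma)^{-1}. \tag{8}$$
The Schur complement of $R+\gamma$ in $P+\gamma$ is
$$S_\gamma=\gamma+U_1^\top B^\top(I-\Pi_\gamma)BU_1.$$

By polynomial approximation, $D^{-1}\operatorname{tr}(R+\gamma)^{-1}$ and $d^{-1}\operatorname{tr}S_\gamma$ have limits, which we call $T_\gamma$ and $\sigma_\gamma$. The two quantities in the lemma also have limits when $\Pi$ is replaced by $\Pi_\gamma$. By symmetry, these do not depend on $k$.

For $\lambda>0$, let $F=(\lambda P_1+P+\gamma)^{-1}$. Block inversion gives $U_1^\top FU_1=(\lambda+S_\gamma)^{-1}$. It also gives $F\to V(R+\gamma)^{-1}V^\top$ as $\lambda\to\infty$, uniformly in $d$.

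In the free limit, the conditional expectation of $F$ given $P_1$ is $(\lambda P_1+\xi_1)^{-1}$ for some $\xi_1>0$. Hence
$$(\lambda+\xi_1)^{-1}=\lim_d d^{-1}\operatorname{tr}(\lambda+S_\gamma)^{-1},$$
so $\xi_1\to\sigma_\gamma$ as $\lambda\to\infty$. Taking the normalized trace of $F$ gives $\sigma_\gamma T_\gamma=1-\alpha$.

For $k\ge2$, the conditional expectation of $F$ given $P_k$ is $(P_k+\xi)^{-1}$ for some $\xi>0$. So if $P_kF$ has normalized trace $p=\alpha/(1+\xi)$, then $F$ has normalized trace $p(1-p)/(\alpha-p)$. Take the trace of $(\lambda P_1+P+\gamma)F=I$ and let $\lambda\to\infty$. The limiting value of $p$ satisfies
$$\alpha+(n-1)p+\gamma T_\gamma=1,\qquad T_\gamma=\frac{p(1-p)}{\alpha-p}.$$
In particular $p\le(1-\alpha)/(n-1)<\alpha$, so $T_\gamma$ stays bounded as $\gamma\to0$. It follows that $p\to(1-\alpha)/(n-1)$ and
$$\sigma_\gamma=\frac{1-\alpha}{T_\gamma}\longrightarrow\frac{(n-1)(n\alpha-1)}{n-2+\alpha}=(n-1)\beta.$$

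By (8), the error from replacing $\Pi$ by $\Pi_\gamma$ vanishes as $\gamma\to0$, and $\operatorname{rank}\Pi=(\delta-1+o(1))d$. The sums over $k$ of the two quantities therefore tend to $\delta-1$ and $(n-1)\beta$. The summands are asymptotically equal, which proves the lemma. ∎

### A.2 Proof of Lemma 1

Let $S=\{c':f_j(c')\le f_j(c)\}$ and $L=\{c':Xc'=x_j\}$. The solution set is $S\cap L$.

Since $(1-c_j)x_j\ne0$, the vector $c$ has a nonzero entry away from $j$. It also has zero entries outside the group of $j$. Permuting these entries shows that the direction space of the affine hull of $S$ contains every $a$ with $a_j=0$ and $\mathbf 1^\top a=0$.

An affine dependence within another group is such a vector, and it satisfies $Xa=0$. If $L$ met the relative interior of $S$, adding a small multiple of $a$ would give a solution that is not subspace-preserving. So $L$ misses the relative interior of $S$.

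By [17, Theorem 11.2], some hyperplane contains $L$ and has $S$ on one side. Its normal is orthogonal to $\ker X$, so it equals $X^\top v$ with $v\neq0$. This gives (a). For (b), apply (a) to the vector obtained by exchanging $c_i$ and $c_{i'}$. ∎

### A.3 Proof of Lemma 2

Let $\mathcal E$ be the set of vectors supported on $\mathcal I_1$, with the added condition $\mathbf 1^\top c=1$ in the affine model. In that model $w_1\notin\operatorname{range}U_1$ almost surely. So in both models, the subspace-preserving feasible vectors are the $c\in\mathcal E$ with $\sum_ic_iy_i=y_j$. When $f_j$ succeeds, the optimal value $t^*$ is therefore determined by $(y_i)_{i\in\mathcal I_1}$.

For each sign, define
$$K_t^\pm=\Big\{\frac{\sum_{i\ne j}c_iy_i}{1-c_j}:\ c\in\mathcal E,\ f_j(c)\le t,\ \pm(1-c_j)>0\Big\}.$$
These sets are linear-fractional images of convex sets, so they are convex. They increase with $t$ and do not involve $y_j$.

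Take the sign of $1-c_j$ for the solution $c$. Then $y_j\in K_{t^*}^\pm$, and Lemma 1(a) says that $\pm U_1^\top v$ lies in the normal cone of $K^\pm_{t^*}$ at $y_j$. It suffices to show that this cone is almost surely contained in a ray.

Let $(K_t)$ be any increasing family of convex sets. Call $y$ *bad* if, for some $t$, it lies in $K_t$ and the normal cone there is not contained in a ray. Then there are normals $\nu_1,\nu_2$ and a rational vector $q$ with
$$\langle q,\nu_1\rangle>0>\langle q,\nu_2\rangle.$$
Suppose $y$ and $y+sq$ are both bad with the same $q$, and that $y$ has the larger parameter $t$. Then $y+sq\in K_t$, so $s\langle q,\nu_1\rangle\le0$ and $s\langle q,\nu_2\rangle\le0$. This forces $s=0$.

Thus, for each $q$, the corresponding bad points meet every line parallel to $q$ at most once. The sets involved here are analytic, hence measurable. By Fubini's theorem, the configurations $(y_i)_{i\in\mathcal I_1}$ with $y_j$ bad form a Lebesgue-null set $\mathcal B\subset(\mathbb R^d)^m$.

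It remains to pass to the sphere. The set $\mathcal B$ is invariant under applying one invertible linear map to all the points. The map
$$GL(d)\times(S^{d-1})^m\to(\mathbb R^d)^m,\qquad(T,(y_i))\mapsto(Ty_i)$$
is a submersion wherever the matrices $y_iy_i^\top$ are linearly independent. Indeed, at $T=I$ the sphere factors give all tangential displacements, and varying $T$ gives all radial ones. This independence holds almost surely once $m\le d(d+1)/2$.

The preimage of $\mathcal B$ is therefore null. It equals $GL(d)\times(\mathcal B\cap(S^{d-1})^m)$, so $\mathcal B$ has probability zero. ∎

### A.4 Proof of Lemma 3

For $a\in\mathbb R^{m-1}$, let $a^\uparrow\in L^2(0,1)$ be its empirical quantile function. Realize $Z$ as the Gaussian quantile function, so that $\mathbb E$ is integration over $(0,1)$. Normalize $\|c\|^2+\kappa^2=1$ and put $\hat c=\sqrt d\,c^\uparrow$.

**Step 1: two uniform inequalities.** We show that for each $\eta>0$, w.o.p. all unit vectors $\nu$ and all unit vectors $(c,\kappa)$ with $Yc=\kappa y_j$ satisfy
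$$\langle\nu,y_j\rangle^2+\rho\,\mathbb E(Z-u^\uparrow)^2\le1+\eta,\qquad \rho\,\mathbb E[Z\hat c]\ge1-\eta. \tag{9}$$

Both $u^\uparrow$ and $\hat c$ are bounded in $L^2$, so their values are $O(\sqrt d)$. Round these values to multiples of a small constant $\eta'$. Since the functions are monotone, this gives an $\eta'$-net of sorted vectors with $e^{O(\sqrt d\log d)}$ elements.

For the first inequality, condition on $y_j$. Fix a net vector $a$ and a number $s$ from a fine finite grid in $[0,1]$. Apply Lemma 5 with $q=1$, with $T$ the set of permutations of $a$, and with
$$\mathcal W=\{\nu:\|\nu\|=1,\ |\langle\nu,y_j\rangle|\ge s\}.$$
By Gaussian concentration, with probability $1-e^{-\Omega(d)}$,
$$\Delta'/\sqrt d\ge\sqrt\rho\,\|Z-a^\uparrow\|_{L^2}-\sqrt{1-s^2}-\eta'.$$
So w.o.p. the same bound holds for $\Delta$, for all $a$ and $s$ at once. If $\nu\in\mathcal W$ and $u^\uparrow$ is within $\eta'$ of $a^\uparrow$, then (7) gives $\Delta=O(\eta')\sqrt d$. The first inequality follows.

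For the second, apply Lemma 5 to the transpose of the Gaussian matrix behind $[Y,y_j]$, with $T=\{0\}$. Let $\mathcal W$ consist of the vectors $\omega=(\pi a/\sqrt d,-\kappa')$, where $\pi$ ranges over permutations, $a$ is a fixed net vector and $\kappa'$ is a fixed grid value. With probability $1-e^{-\Omega(d)}$,
$$\Delta'/\sqrt d\ge\|\omega\|-\rho\,\mathbb E[Za^\uparrow]-\eta'.$$
Again the bound transfers to $\Delta$, for all $a$ and $\kappa'$ at once. If $(a^\uparrow,\kappa')$ approximates $(\hat c,\kappa)$, then $\Delta=O(\eta')\sqrt d$ and $\|\omega\|\ge1-O(\eta')$. This proves (9).

**Step 2: ordering forces equality.** For an ordered pair, one permutation sorts both $c$ and $u$. Hence
$$\kappa\langle\nu,y_j\rangle=\langle Y^\top\nu,c\rangle=\rho\,\mathbb E[u^\uparrow\hat c]+o(1).$$
Consider the two vectors
$$(\kappa,\sqrt\rho\,\hat c)\qquad\text{and}\qquad\big(\langle\nu,y_j\rangle,\sqrt\rho\,(Z-u^\uparrow)\big)$$
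in $\mathbb R\oplus L^2$. Their inner product is $\rho\,\mathbb E[Z\hat c]+o(1)$. By (9), this is at least $1-O(\eta)$, while both squared norms are at most $1+O(\eta)$. So the vectors nearly coincide, and
$$\mathbb E(Z-u^\uparrow-\hat c)^2=O(\eta),\qquad\rho\,\mathbb E[Z\hat c]=1+O(\eta). \tag{10}$$

**Step 3: the limiting profile.** It now suffices to consider deterministic sequences of ordered pairs satisfying (9) and (10) with $d\to\infty$ and $\eta\to0$, and to verify (a)–(c) along a subsequence.

By Helly's theorem, we may assume that $\hat c$ and $u^\uparrow$ converge almost everywhere and weakly in $L^2$. Their limits are nondecreasing and sum to $Z$. They are therefore $\psi(Z)$ and $Z-\psi(Z)$, for a Lipschitz function $\psi$ with $0\le\psi'\le1$. Gaussian integration by parts gives
$$\mathbb E\psi'(Z)=\mathbb E[Z\psi(Z)]=1/\rho. \tag{11}$$

Put $a_+=\inf\{t:\psi(t)>0\}$ and $a_-=\sup\{t:\psi(t)<0\}$. For almost every $t>a_+$, the corresponding quantile of $c$ is eventually positive, and that of $u$ tends to $t-\psi(t)<t$. So the upper endpoint of the window has limit superior at most $a_+$. Likewise, the lower endpoint has limit inferior at least $a_-$.

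*Part (a).* Since $\psi'=0$ on $(a_-,a_+)$ and $\psi'\le1$, (11) gives $\mathbb P(Z\notin(a_-,a_+))\ge1/\rho$.

*Part (b).* Here $\mathbb E\hat c=\sqrt d\,\kappa/(m-1)\to0$, so $\mathbb E\psi(Z)=0$. Choose $\tau$ with
$$\mathbb E(Z-\tau)_+=\mathbb E\psi(Z)_+=\mathbb E\psi(Z)_->0.$$
The function $\psi(t)_+-(t-\tau)_+$ has Gaussian mean zero. It is nonnegative for $t\le\tau$ and nonincreasing afterwards. It is thus nonnegative up to some point and nonpositive after it, which gives
$$\mathbb E[Z\psi(Z)_+]\le\mathbb E[Z(Z-\tau)_+]=Q(\tau).$$
The same argument applies to $t\mapsto-\psi(-t)$. Adding the two bounds and using (11) gives $1/\rho\le2Q(\tau)$, that is, $\tau\le z$. Finally, $\psi(t)_+\le(t-a_+)_+$ implies $a_+\le\tau$, and symmetrically $a_-\ge-\tau$.

*Part (c).* Here $\hat c$ vanishes on a subinterval of $(0,1)$ of length at least $1-1/\rho-o(1)$. On a limit of these subintervals, $u^\uparrow\to Z$. Over any interval of length $1-1/\rho$, the function $Z$ varies by at least $2z$. ∎

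### A.5 Proof of Lemma 4

Let $\omega^\circ=(I-\Pi)BU_1\nu$. Rotating the frame $U_1$ within its range changes neither its law nor $\Pi$, so we may treat $\nu$ as uniformly random. Lemma 6 then gives $\|\omega_k^\circ\|^2=\beta+o(1)$ for each $k$. When applying Lemma 5, we condition on the frames and offsets and write $g=(g_2,\dots,g_n)$.

**Part (a).** Put $\omega=Bv$. Then $\omega=t\omega^\circ+\Pi\omega$, so
$$\|\Pi\omega\|^2=\sum_ks_k^2-t^2\|\omega^\circ\|^2.$$
If $\omega=0$, then $t=0$ and (5) is trivial. Otherwise, scale $v$ and the intervals so that $\|\omega\|=1$. Then $t=O(1)$. It suffices to prove, for arbitrary fixed $\eta>0$, that
$$\rho\sum_k\mathbb E\operatorname{dist}^2(\|\omega_k\|Z,I_k)<\theta\|\Pi\omega\|^2+\eta. \tag{12}$$

Since $\|Y_k\|=O(1)$, each $I_k$ meets a fixed bounded interval. We can therefore enlarge $I_k$ to a member of a fixed finite family of intervals, possibly unbounded, while changing the left side of (12) arbitrarily little. So we may assume that the intervals are fixed.

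Let $\mathcal W$ be the set of unit vectors in $\mathbb R\omega^\circ+\operatorname{range}\Pi$ that violate (12), and suppose it is nonempty. Let $T_k=I_k^m$. Uniformly in $s\in[0,1]$,
$$d^{-1}\operatorname{dist}^2(sg_k',T_k)=\rho\,\mathbb E\operatorname{dist}^2(sZ,I_k)+o(1).$$
By Lemma 6, the vectors $\Pi E_kg/\sqrt d$ have Gram matrix $\theta I+o(1)$. Also $\langle g_k,\omega^\circ_k\rangle/\sqrt d=o(1)$. Bessel's inequality now gives, uniformly on $\mathcal W$,
$$d^{-1}\sum_k\langle g_k,\omega_k\rangle^2\le\theta\|\Pi\omega\|^2+o(1).$$
Hence $\Delta'\ge c_\eta\sqrt d$ w.o.p. for some $c_\eta>0$. By Lemma 5, the same holds for $\Delta$. On the other hand, (7) shows that $\omega=Bv$ satisfies $\operatorname{dist}(G_k^\top\omega_k,T_k)=o(\sqrt d)$ for all $k$. So $Bv\notin\mathcal W$, which proves (12).

**Part (b).** In the affine model, the vectors $(I-P_1)w_k$ have Gram matrix $(1-1/\delta)I+o(1)$. They therefore have a dual basis
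$$\zeta_1,\dots,\zeta_n\in\ker U_1^\top,\qquad\langle\zeta_k,w_l\rangle=1_{k=l},\qquad\|\zeta_k\|=O(1). \tag{13}$$
In the linear model, take $\zeta_k=0$. Put
$$v_0=U_1\nu-\sum_k\langle U_1\nu,w_k\rangle\zeta_k=U_1\nu+o(1).$$

Let $v$ range over the vectors with $U_1^\top v=\nu$ that are orthogonal to all the $w_k$. Then $Bv$ ranges over $Bv_0+\operatorname{range}\Pi_0$, for an orthogonal projector $\Pi_0\preceq\Pi$ with $\operatorname{rank}(\Pi-\Pi_0)\le n$. Treating $\nu$ as random again gives $(I-\Pi_0)Bv_0=\omega^\circ+o(1)$.

By hypothesis, there are $h'<h$ and $s>0$ with
$$\theta(s^2-\beta)>\rho\,\mathbb E(s|Z|-h')_+^2.$$
Let $T_k=[-h',h']^m$, and let $\mathcal W$ be the intersection of $Bv_0+\operatorname{range}\Pi_0$ with the ball of radius $2s\sqrt n$. Consider
$$\omega=(I-\Pi_0)Bv_0+\sqrt{\frac{s^2-\beta}{\theta d}}\;\Pi_0g.$$
Lemma 6 gives, for every $k$,
$$\|\omega_k\|=s+o(1),\qquad\langle g_k,\omega_k\rangle/\sqrt d=\sqrt{\theta(s^2-\beta)}+o(1).$$
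So $\Delta'=0$ w.o.p., and Lemma 5 gives $\Delta=0$ w.o.p.

We obtain $v$ orthogonal to all the $w_k$, with $U_1^\top v=\nu$ and $\|G_k^\top U_k^\top v\|_\infty\le h'$ for $k\ge2$. All columns of $G_k$ have norm $(1+o(1))\sqrt d$, so $v$ has the required properties. ∎

### A.6 Proof of Theorem 1

We treat one $j\in\mathcal I_1$. The probability bounds do not depend on $j$ or $f_j$, so a union bound covers all points. Lemma 4 does not involve $(y_i)_{i\in\mathcal I_1}$, so by conditioning it applies to any $\nu$ determined by these vectors.

**Part (i).** Minimize $\|c\|_1$ subject to $Yc=y_j$ and, in the affine model, $\mathbf 1^\top c=1$. This linear program is almost surely feasible, and it has a solution $c$ with at most $d+1$ nonzero entries.

Let $(\lambda,b)$ be a dual solution, with $b=0$ in the linear model. Then $|b+\langle\lambda,y_i\rangle|\le1$ for $i\in\mathcal I_1\setminus\{j\}$, and $b+\langle\lambda,y_i\rangle=\operatorname{sign}c_i$ on the support of $c$.

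In the affine model $c$ has both signs, because a point of the sphere is not a convex combination of other points of the sphere. So $\lambda\ne0$ in both models, and $(c,\lambda/\|\lambda\|)$ is an ordered pair. Its vector $u$ has range at most $2\sqrt d/\|\lambda\|$. Lemma 3(c) gives
$$\|\lambda\|\le(1+o(1))\sqrt d/z,\qquad |b|\le1+\frac{\|Y^\top\lambda\|}{\sqrt{m-1}}=O(1).$$

Since $\delta>\delta^*$, some $h<z$ satisfies $h^2\Psi(\rho/\theta)>\beta$. Take $v$ from Lemma 4(b) with $\nu=\lambda/\|\lambda\|$, and set $\bar v=\|\lambda\|v+b\zeta_1$, with $\zeta_1$ as in (13).

On the first group, $\langle\bar v,x_i\rangle=b+\langle\lambda,y_i\rangle$. For $i\in\mathcal I_k$ with $k\ge2$,
$$|\langle\bar v,x_i\rangle|\le\frac{h\|\lambda\|}{\sqrt d}+|b|\,|\langle U_k^\top\zeta_1,y_i\rangle|\le\frac hz+o(1)<1.$$
Every $c'$ with $Xc'=x_j$ and $c'_j=0$ therefore satisfies
$$\|c'\|_1\ge\langle\bar v,x_j\rangle=\|c\|_1,$$
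with strict inequality unless $c'$ is supported on $\mathcal I_1$. So SSC succeeds.

In the affine model, every subspace-preserving feasible vector sums to one. Hence A-SSC has the same optimal value and the same solutions.

**Part (ii), affine model.** Since $\delta<\delta^*$, we can choose $\varepsilon>0$ so small that $r=\rho/(\theta(1+\varepsilon))$ exceeds $1$ and
$$(1+\varepsilon)(z+\varepsilon)^2\Psi(r)<\beta.$$
Suppose that $f_j$ succeeds, and take $c,v$ from Lemma 1. The restriction $\tilde c$ of $c$ to $\mathcal I_1\setminus\{j\}$ satisfies $Y\tilde c=\kappa y_j$ and $\mathbf 1^\top\tilde c=\kappa$, where $\kappa=1-c_j\ne0$. As above, $\tilde c$ has both signs.

If $U_1^\top v=0$, then Lemma 1(b) forces $\langle v,x_i\rangle$ to be constant over all the data. Then $U_k^\top v=0$ for every $k$. The ranges of the $U_k$ almost surely span $\mathbb R^D$ because $D<nd$, so $v=0$, a contradiction.

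We may therefore scale $v$ so that $\nu=U_1^\top v$ is a unit vector. By Lemma 2, Lemma 4(a) applies with $t^2=1$. By Lemma 1(b), $(\tilde c,\nu)$ is an ordered pair, and
$$\sqrt d\,\langle v,x_i-w_1\rangle\in I(\tilde c,\nu)\qquad(i\notin\mathcal I_1).$$
By Lemma 3(b), we may take each $I_k$ to be a translate of $[-h,h]$, where $h=z+\varepsilon$.

The function $a\mapsto\mathbb E\operatorname{dist}^2(sZ,a+[-h,h])$ is even and convex, so it is smallest at $a=0$. Each summand of (5) is therefore at most $(1+\varepsilon)h^2\Psi(r)<\beta$. This contradicts (5).

**Part (ii), linear model with $\rho\ge2$.** Keep the definition of $r$, and define $\rho_1$ by $1/\rho_1=1/\rho-\varepsilon$. Since $\theta<1$, for small $\varepsilon$ we have
$$r\ge\rho_1>2,\qquad(1+\varepsilon)z(\rho_1)^2\Psi(r)<\beta.$$

Again suppose that $f_j$ succeeds, and take $c,v$ from Lemma 1. If $U_1^\top v=0$, Lemma 1(b) places all values of $v$ on the other groups in a half-line with endpoint $0$. Then (5) with $t=0$ gives $(1-r/2)\sum_ks_k^2\ge0$. So $v=0$, a contradiction.

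Otherwise, as in the affine model, (5) holds with $t^2=1$ and all $I_k$ equal to the window $I=[b_-,b_+]$. By Lemma 3(a), $\mathbb P(Z\notin I)\ge1/\rho_1$. We get a contradiction once we show that
$$s^2-r\,\mathbb E\operatorname{dist}^2(sZ,I)\le z(\rho_1)^2\Psi(r)\qquad(s\ge0). \tag{14}$$

The left side has derivative $2s(1-r\,\mathbb P(sZ\notin I))$. For $s\ge1$, this probability is at least $\mathbb P(Z\notin I)$ if $0\in I$, and at least $\frac12$ otherwise. The derivative is then nonpositive, so it suffices to treat $0<s\le1$.

Let $J(p)=\mathbb E(sZ-Q^{-1}(p))_+^2$. At $a=Q^{-1}(p)$,
$$J'(p)=\frac{2\,\mathbb E(sZ-a)_+}{\varphi(a)}=\frac2s\int_0^\infty t\,e^{a^2/2-(a+t)^2/(2s^2)}\,dt.$$
This decreases in $a$, by the first expression when $a\le0$ and by the second when $a\ge0$. So $J$ is increasing and convex, and
$$\mathbb E\operatorname{dist}^2(sZ,I)=J(Q(b_+))+J(Q(-b_-))\ge2J\Big(\frac1{2\rho_1}\Big)=\mathbb E(s|Z|-z(\rho_1))_+^2.$$
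Now (14) follows from the definition of $\Psi$. ∎

### A.7 Proof of Proposition 1

Take $\delta=1+\varepsilon$, so that $\theta=\varepsilon/(n-1)$ and $\beta\ge1-\varepsilon$. Put $z'=z(\rho/\theta)>z$.

The bound $Q(t)\ge t\varphi(t)/(1+t^2)$ gives $\Psi(\rho/\theta)\le1/z'^2$. Since $\delta\ge\delta^*$, it follows that $z^2\ge(1-\varepsilon)z'^2$. The function $tQ(t)/\varphi(t)$ is increasing for $t>0$, and $1/\rho=2Q(z)\le e^{-z^2/2}$. Therefore
$$\frac{\varepsilon}{n-1}=\frac{Q(z')}{Q(z)}\ge\frac z{z'}\,e^{-(z'^2-z^2)/2}\ge\tfrac12e^{-\varepsilon z^2}\ge\tfrac12\rho^{-2\varepsilon}.$$
Rearranging gives the claim. ∎

### A.8 Proof of Theorem 2

Put $\epsilon=1-1/\delta$. In this proof, constants in $O(\cdot)$ are absolute. All estimates hold together, uniformly in the indices, with probability tending to one.

**Step 1: a dual certificate.** Let $\bar x_\ell=w_\ell+o(1)$ be the centroid of group $\ell$. Let $\tilde y_i$ be $y_i$ minus its group mean, and put $\Sigma_\ell=\sum_{i\in\mathcal I_\ell}\tilde y_i\tilde y_i^\top$. By (7) and the standard bounds on Gaussian singular values,
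$$\|\Sigma_\ell/\rho-I\|=O(\rho^{-1/2}).$$
The $\ell$-th block of $C^\circ$ has entries $1/m+\tilde y_i^\top\Sigma_\ell^{-1}\tilde y_j$. In particular, $C^\circ$ is feasible for both (1) and (2).

For each $\ell$, let $\zeta_{\ell1},\dots,\zeta_{\ell n}$ be the dual basis of the vectors $(I-P_\ell)\bar x_k$ within their span. These vectors have Gram matrix $\epsilon I+o(1)$, so
$$\zeta_{\ell k}=(I-P_\ell)w_k/\epsilon+o(1).$$
Set
$$T_\ell=\Big(I-\sum_k\zeta_{\ell k}\bar x_k^\top\Big)U_\ell\Sigma_\ell^{-1}.$$
The $\bar x_k$ are nearly orthonormal, so $\|T_\ell\|=O(1/(\rho\sqrt\epsilon))$.

For $i\in\mathcal I_k$ and $j\in\mathcal I_\ell$, define
$$a_i=U_k\tilde y_i,\qquad b_j=T_\ell\tilde y_j,\qquad v_j=b_j+\zeta_{\ell\ell}/m,$$
$$\Gamma_{ij}=\langle a_i,b_j\rangle,\qquad\Lambda_{ij}=\langle x_i,v_j\rangle,\qquad A_{ij}=\Lambda_{ij}^2.$$
The vector $b_j$ is orthogonal to every centroid, and $U_\ell^\top b_j=\Sigma_\ell^{-1}\tilde y_j$. Hence
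$$\Lambda_{ij}=\Gamma_{ij}+\langle x_i,\zeta_{\ell\ell}\rangle/m,$$
and $\Lambda$ agrees with $C^\circ$ on the diagonal blocks.

**Step 2: row and column sums.** Let $\alpha_{k\ell}=1$ if $k=\ell$, and $\alpha_{k\ell}=1-\epsilon$ otherwise. For $i\in\mathcal I_k$ and $j\in\mathcal I_\ell$, independence gives
$$\|U_\ell^\top a_i\|^2=\alpha_{k\ell}+o(1),\qquad T_\ell^\top a_i=\Sigma_\ell^{-1}U_\ell^\top a_i+o(1),\qquad b_j=U_\ell\Sigma_\ell^{-1}\tilde y_j+o(1).$$
Consequently, both
$$\sum_{j\in\mathcal I_\ell}\Gamma_{ij}^2=\|\Sigma_\ell^{1/2}T_\ell^\top a_i\|^2\qquad\text{and}\qquad\sum_{i\in\mathcal I_k}\Gamma_{ij}^2=\|\Sigma_k^{1/2}U_k^\top b_j\|^2$$
are equal to
$$\big(\alpha_{k\ell}+O(\rho^{-1/2})\big)/\rho. \tag{15}$$
By Cauchy–Schwarz, the matrix $(A_{ij}-\Gamma_{ij}^2)$ has absolute row and column sums $o(1)$. So its operator norm is $o(1)$, and (15) also gives the row and column sums of each block of $A$.

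**Step 3: the centered part.** For $m\sim\rho d$ independent standard Gaussian vectors $g_i\in\mathbb R^d$, [6, Theorem 2.1] shows that the matrix $(\langle g_i,g_{i'}\rangle^2/d^2)$ differs from $I+\mathbf 1\mathbf 1^\top/d$ by a matrix whose norm tends to zero in probability. Rescaling gives the same statement for $(\langle y_i,y_{i'}\rangle^2)$. So, for all $p\in\mathbb R^{\mathcal I_\ell}$ with zero sum,
$$\Big\|\sum_ip_i\tilde y_i\tilde y_i^\top\Big\|_F\le(1+o(1))\|p\|.$$
Here centering contributes only $o(1)\|p\|$, since the group mean is $o(1)$ and $\|Y_\ell\|$ is bounded.

Let $M^\circ\in\mathcal M$ be the $0/1$ matrix of the true partition, and put $W=I-M^\circ/m$. This is the projector onto the vectors with zero sum on each group. For unit vectors $p,q$ in its range,
$$\sum_{i,j}p_i\Gamma_{ij}^2q_j=\Big\langle\sum_ip_ia_ia_i^\top,\ \sum_jq_jb_jb_j^\top\Big\rangle\le(1+o(1))\,n\max_\ell\|T_\ell\|^2.$$
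Therefore
$$\|WAW\|=O\big(n/(\epsilon\rho^2)\big). \tag{16}$$

**Step 4: the true partition is optimal.** Take $M\in\mathcal M$, and let $\eta$ be the sum of its entries outside the diagonal blocks. The entries of $M$ lie in $[0,1]$ and sum to $Nm$. So $M^\circ-M$ is nonnegative on the diagonal blocks, with sum $\eta$, and nonpositive elsewhere. In particular, $\eta>0$ unless $M=M^\circ$.

By (15), the entries of $A-WAW$ in block $(k,\ell)$ equal $(\alpha_{k\ell}+O(\rho^{-1/2}))/(\rho m)$. Moreover $WM^\circ W=0$, and $WMW\succeq0$ has trace $\eta/m$. Together with (16), this gives
$$\langle A,M^\circ-M\rangle\ge\frac{\eta}{\rho m}\Big(\epsilon-O(\rho^{-1/2})-O\Big(\frac n{\epsilon\rho}\Big)\Big). \tag{17}$$
If $\rho\ge Kn/\epsilon^2$ with $K$ large, the right side is positive for every $M\ne M^\circ$.

Now let $XC=X$. Then $\langle\Lambda,C\rangle=\sum_j\langle x_j,v_j\rangle=\|C^\circ\|_F^2$, and also $\langle A,M^\circ\rangle=\|C^\circ\|_F^2$. Summing the inequalities $C_{ij}^2/M_{ij}\ge2\Lambda_{ij}C_{ij}-\Lambda_{ij}^2M_{ij}$ yields
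$$\sum_{i,j}\frac{C_{ij}^2}{M_{ij}}\ge\|C^\circ\|_F^2+\langle A,M^\circ-M\rangle.$$
The pair $(C^\circ,M^\circ)$ attains the value $\|C^\circ\|_F^2$. By (17), every optimal pair has $M=M^\circ$, which forces $C$ to be block diagonal. Its value is then $\|C^\circ\|_F^2+\|C-C^\circ\|_F^2$, so $C=C^\circ$. ∎

## B. Comparison with Existing Results

### B.1 Comparison with results for SSC and A-SSC

The guarantee of [22] allows arbitrary points within the subspaces, but requires $D\ge n(d+1)-1$. Its authors suggest that sharper bounds should hold for $\ell_1$. Theorem 1 gives the asymptotically exact bound for their experimental model.

For the linear model, Soltanolkotabi and Candès [18, Theorem 1.2] show that SSC succeeds when $D>12\,d\log N/(c(\rho)^2\log\rho)$, for a constant $c(\rho)>0$. At fixed $\rho$, this requires $D/d\to\infty$. Theorem 1(i) uses their dual-certificate framework, but optimizes over the $D-d$ free directions of the certificate. This removes the factor $\log N$ and gives the exact constant.

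Deterministic conditions for $\ell_1$ appear in [12] for affine subspaces, and necessary and sufficient conditions appear in [10] for linear subspaces. These works do not compute a threshold for a random model or give lower bounds for other regularizers.

### B.2 Comparison with results on optimal regularization

The closest analogues of Theorem 1(ii) are the barrier for convex penalties in regression due to Celentano and Montanari [4], and the optimality results of Traonmilin, Gribonval and Vaiter [20]. Both concern the recovery of a prescribed vector. In subspace clustering any representation within the correct group is acceptable, and each regularizer selects its own. Lemmas 2 and 3 address this difference.

The first inequality in (9) is a variant of the Wasserstein bound of Montanari and Zhou [16] for projections of Gaussian data. The description of symmetric convex penalties through monotone Lipschitz profiles is in the spirit of [4].

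### B.3 Comparison with results for coupled regularizers

Structured SSC [11] and block diagonal representation [13] also couple the coefficients to a segmentation, but through nonconvex programs. The convex regularizer (6) combines a variational penalty of the kind studied by Micchelli, Morales and Pontil [15] with the relaxation of [2]. Step 4 of Appendix A.8 follows the standard primal analysis of such relaxations, as in [8]. We are not aware of an earlier proof that a convex self-expressive program has a strictly lower dimension threshold than SSC.

## References

[1] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

[2] A. A. Amini and E. Levina. On semidefinite relaxations for the block model. *Ann. Statist.*, 2018.

[3] P. Biane. Processes with free increments. *Math. Z.*, 1998.

[4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

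[5] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

[6] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

[7] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[8] Y. Fei and Y. Chen. Exponential error rates of SDP for block models: Beyond Grothendieck's inequality. *IEEE Trans. Inform. Theory*, 2019.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[10] M. D. Kaba, C. You, D. P. Robinson, E. Mallada and R. Vidal. A nullspace property for subspace-preserving recovery. *ICML*, 2021.

[11] C.-G. Li, C. You and R. Vidal. Structured sparse subspace clustering: A joint affinity learning and subspace clustering framework. *IEEE Trans. Image Process.*, 2017.

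[12] C.-G. Li, C. You and R. Vidal. On geometric analysis of affine sparse subspace clustering. *IEEE J. Sel. Topics Signal Process.*, 2018.

[13] C. Lu, J. Feng, Z. Lin, T. Mei and S. Yan. Subspace clustering by block diagonal representation. *IEEE TPAMI*, 2019.

[14] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang and S. Yan. Robust and efficient subspace segmentation via least squares regression. *ECCV*, 2012.

[15] C. A. Micchelli, J. M. Morales and M. Pontil. Regularizers for structured sparsity. *Adv. Comput. Math.*, 2013.

[16] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[19] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

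[20] Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[21] C. You, C.-G. Li, D. P. Robinson and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016.

[22] C. You, C.-G. Li, D. P. Robinson and R. Vidal. Is an affine constraint needed for affine subspace clustering? *ICCV*, 2019. arXiv:2005.03888.
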